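# Better Tucker Projections Can Make Root-to-Leaves Hierarchical Tucker Truncation Exponentially Worse

Claude

*Autonomous unpublished manuscript*

**Abstract.** Root-to-leaves algorithms truncate a tensor of order $d$ to the hierarchical Tucker format with one Tucker projection per layer of the dimension tree. Their known quasi-optimality factor is polynomial for HOSVD projections, but exponential in the number of layers for general quasi-optimal projections. We show that the exponential growth occurs. If the projections are only required to be $C$-quasi-optimal, the worst-case factor on every tree with $L$ layers is at least $\gamma^{L-1}-1$, where $\gamma=(\sqrt{C^2-1}+\sqrt{C^2+3})/2$. This rate is exact when only the nodes of one root-to-leaf path are truncated, as for tensor trains.

The growth also occurs for a standard solver. Suppose that the sequentially truncated HOSVD at each node of a binary tree is followed by $k$ sweeps of higher-order orthogonal iteration, in exact arithmetic. The worst-case factor is $O(d)$ for $k=0$ and at convergence. For every finite $k\ge1$, it is $2^{\Theta(d)}$ on the line tree in which each sweep updates the leaf last, even with bounded mode sizes and ranks. On perfect binary trees it rises from $O(\sqrt d)$ to between $\Omega(d^{0.584})$ and $O(d^{0.599})$.

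**Key words.** hierarchical Tucker, root-to-leaves, higher-order orthogonal iteration, quasi-optimality

**MSC codes.** 15A69, 15A18, 65F55

## 1. Introduction

Low-rank formats make it possible to store tensors whose size is exponential in their order. The *hierarchical Tucker decomposition* (HTD) [5, 8] does so by attaching a subspace to every node of a dimension tree. It is usually computed by a sequence of Tucker projections running from the leaves to the root (LTR).

Leys, Meerbergen, Vannieuwenhoven, and Vivet [10] recently showed that the *root-to-leaves* (RTL) direction can be much faster. They give two error bounds. One allows any quasi-optimal Tucker projection and is exponential in the number of layers. The other, which goes back to Hackbusch [7], is at most $\sqrt2(d-1)$ but requires projections based on the higher-order singular value decomposition (HOSVD). This leaves open whether the first bound is merely pessimistic, and whether the second survives when the HOSVD is replaced by something more accurate.

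This paper answers both questions negatively. For general projections we prove an exponential lower bound on every tree, and we determine the exact rate for tensor trains. On perfect binary trees, with the layer constants considered in [10], their general bound is sharp up to an absolute constant.

We then study *higher-order orthogonal iteration* (HOOI) [3], the usual way to improve a sequentially truncated HOSVD (ST-HOSVD) [11]. A sweep never increases the error at the node where it is run. Nevertheless, any fixed positive number of sweeps can make the final error exponentially larger than it is with no sweeps or with converged sweeps. We identify the families of ordered binary trees on which the factor stays polynomial. For perfect binary trees we determine its exponent to within $0.015$.

Our constructions borrow an idea from the lower bounds of Fahrbach and Ghadiri [4] for a single Tucker approximation: one small component occupies rank in many modes and displaces something different in each. The new ingredient is a mechanism by which the algorithm itself enlarges this component from layer to layer.

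Section 2 fixes notation, and Section 3 recalls RTL truncation and earlier results. Section 4 treats general projections and Section 5 treats HOOI. Section 6 concludes.

## 2. Preliminaries

All spaces are real, Euclidean, and finite-dimensional, and $\|\cdot\|$ is the Frobenius norm. A *projector* $P$ is always orthogonal, and $P^\perp=I-P$. We write $\preceq$ for the positive semidefinite order.

### 2.1. Tensors and dimension trees

Let $\mathcal T$ be a dimension tree for $V_1\otimes\dots\otimes V_d$ whose internal nodes have at least two children. We identify a node $t$ with its set of modes and put $V_t=\bigotimes_{i\in t}V_i$. The layer $\mathcal T_l$, $1\le l\le L$, consists of the nodes at distance $l-1$ from the root and the leaves at smaller distance. The last layer $\mathcal T_L$ is the first that contains only leaves.

A linear map on $V_t$ acts on tensors as the identity on the other modes. The matricization of $\mathcal X$ at $t$ is $\mathcal X_t$, and its *Gram matrix* is $G_t(\mathcal X)=\mathcal X_t\mathcal X_t^\top$. The Gram matrix at a child is a partial trace of the one at its parent. If $R$ is a projector on $V_t$ and $S$ is a projector on modes outside $t$, then

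$$\|R\mathcal X\|^2=\operatorname{tr}\big(R\,G_t(\mathcal X)\big),\qquad G_t(\mathcal X)=G_t(S\mathcal X)+G_t(S^\perp\mathcal X). \tag{2.1}$$

A *rank-$r$ SVD projector* of $\mathcal X_t$ maximizes $\|R\mathcal X\|$ among projectors of rank $r$. It commutes with $G_t(\mathcal X)$. All SVDs are exact, and ties may be broken arbitrarily.

### 2.2. Pairs of projectors

Two projectors $P,Q$ split their space into mutually orthogonal invariant *blocks* of dimension one or two; see, e.g., [9]. On a two-dimensional block, in a suitable orthonormal basis,

$$P=\begin{pmatrix}1&0\\0&0\end{pmatrix},\qquad Q^\perp=bb^\top,\qquad b=\begin{pmatrix}s\\-c\end{pmatrix},\qquad s>0,\quad c\ge0,\quad s^2+c^2=1. \tag{2.2}$$

We merge a line on which $(P,Q)=(1,0)$ with a line on which $(P,Q)=(0,1)$ whenever both exist. This gives a block with $s=1$. Afterwards, the number of blocks on which $P$ or $Q$ is nonzero equals $\max(\operatorname{rank}P,\operatorname{rank}Q)$.

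## 3. Root-to-leaves truncation

### 3.1. Definition

Fix a tensor $\mathcal A$ and ranks $r_t\le\dim V_t$ for the non-root nodes. A node with $r_t=\dim V_t$ is *untruncated*. Let $\mathcal A^{\rm best}$ be a tensor nearest to $\mathcal A$ among those with rank at most $r_t$ at every $t$, and put $\delta=\|\mathcal A-\mathcal A^{\rm best}\|$.

**Definition 3.1** (after [10, Definition 4.1]). An *RTL truncation* is a sequence

$$\mathcal X_1=\mathcal A,\qquad \mathcal X_l=\Pi_l\mathcal X_{l-1}\quad(2\le l\le L),\qquad \mathcal A^{\rm RTL}=\mathcal X_L,$$

where $\Pi_l$ is a tensor product of rank-$r_t$ projectors on $V_t$, $t\in\mathcal T_l$. Step $l$ is *$C_l$-quasi-optimal* if $\|\mathcal X_{l-1}-\mathcal X_l\|$ is at most $C_l\ge1$ times its minimum over all such $\Pi_l$.

Given $C_2,\dots,C_L$, let $K(\mathcal T)$ be the supremum of $\|\mathcal A-\mathcal A^{\rm RTL}\|/\delta$ over all mode sizes, ranks, tensors with $\delta>0$, and truncations with these constants.

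Let $Q_t$ project onto the column space of $\mathcal A^{\rm best}_t$. We call $\nu_t(\mathcal X)=\|Q_t^\perp\mathcal X\|^2$ the *defect* of $\mathcal X$ at $t$. These column spaces are nested. Hence, for every child $t'$ of $t$,

$$\nu_t(\mathcal A)\le\delta^2,\qquad \nu_{t'}(\mathcal X)\le\Big\|\mathcal X-\Big(\bigotimes_{s\text{ child of }t}Q_s\Big)\mathcal X\Big\|^2\le\nu_t(\mathcal X). \tag{3.1}$$

### 3.2. Existing results

Step $l$ multiplies the distance to $\mathcal A^{\rm best}$ by at most $1+C_l$. This gives the bound of [10, Theorem 4.4 and Remark 4.5], whose closed form is

$$K(\mathcal T)\le\prod_{l=2}^L(1+C_l)-1. \tag{3.2}$$

HOSVD projections do not increase the singular values at any node [7, Theorem 11.63], [10, Lemma 4.6]. This yields the polynomial bound of [10, Theorem 4.7]. Ceruti, Lubich, and Sulz [2] prove a linear bound for a related SVD-based truncation. Hackbusch [6] studies error growth across levels in the recursive SVD truncation of block matrices.

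No amplification occurs in the LTR direction. A projection at lower nodes does not increase the ranks of $\mathcal A^{\rm best}$ at higher nodes, so layer $l$ contributes at most $C_l\delta$. Likewise, randomized tensor train rounding with nested projections pays for inexactness only once [1].

Fahrbach and Ghadiri [4] show that HOSVD, ST-HOSVD, and HOOI can all lose a factor approaching $\sqrt d$ in the Tucker format. HOOI is never worse than its initialization there. Its convergence is studied in [12]. We know of no earlier lower bound on the accumulation of these errors in the RTL direction.

## 4. Truncation with quasi-optimal projections

### 4.1. Motivation

A quasi-optimal projection can spend its slack on tilting a large singular vector. The tilt does not raise the rank at the current node. Further down the tree, however, it can split off as a separate direction, which increases the best error and hence the slack.

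If $a$ is the size of the tilt and $b$ the size of what has split off, one step can map $(a,b)$ to $(a+\sigma b,b)$, where $\sigma=\sqrt{C^2-1}$. The norm of this shear is

$$\gamma(C)=\tfrac12\big(\sqrt{C^2-1}+\sqrt{C^2+3}\big).$$

It satisfies $\gamma^2=1+\sigma\gamma$, and therefore $\gamma(C)\ge C$.

### 4.2. Error analysis

**Lemma 4.1.** *Let $P,Q$ be projectors on $V_t$ of rank at most $r$, and let $\tau$ be the error of a best rank-$r$ approximation of $\mathcal X_t$. If $\|P^\perp\mathcal X\|\le C\tau$, then $\|Q^\perp P\mathcal X\|\le\gamma(C)\|Q^\perp\mathcal X\|$.*

*Proof.* By continuity we may assume $C>1$. Put $g=\gamma(C)^2$, $\mu=g/(g-1)$, and

$$D=gQ^\perp+\mu P^\perp-PQ^\perp P.$$

We have $\|Q^\perp Px\|\le\|Q^\perp x\|+\|P^\perp x\|$ and $1/g+1/\mu=1$, so $D\succeq0$. On a block (2.2), the trace of $D$ is $g+\mu-s^2\ge g+\mu-1$. On a line where $P=Q=0$, we have $D=g+\mu$.

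Define a projector $R$ blockwise. On a two-dimensional block it selects a dominant eigenvector of the compression of $G_t(\mathcal X)$. On a line it is zero if $P=Q=0$ there, and one otherwise. Then $\operatorname{rank}R\le r$ by Section 2.2, and

$$\operatorname{tr}\big(D\,G_t(\mathcal X)\big)\ge(g+\mu-1)\|R^\perp\mathcal X\|^2\ge(g+\mu-1)\tau^2.$$

Consequently,

$$\|Q^\perp P\mathcal X\|^2\le g\|Q^\perp\mathcal X\|^2+(\mu\sigma^2-g+1)\tau^2.$$

The last term vanishes because $(g-1)^2=\sigma^2g$. ∎

**Theorem 4.2.** *If all truncated nodes lie on one root-to-leaf path, then*

$$\|\mathcal A-\mathcal A^{\rm RTL}\|\le\delta\sum_{l=2}^LC_l\prod_{j=2}^{l-1}\gamma(C_j).$$

*Proof.* Let $t_l$ be the node of the path in $\mathcal T_l$. Step $l$ applies a single projector on $V_{t_l}$, with error at most $C_l\,\nu_{t_l}(\mathcal X_{l-1})^{1/2}$. By (3.1) and Lemma 4.1,

$$\nu_{t_{l+1}}(\mathcal X_l)\le\nu_{t_l}(\mathcal X_l)\le\gamma(C_l)^2\,\nu_{t_l}(\mathcal X_{l-1}).$$

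Since $\nu_{t_2}(\mathcal A)\le\delta^2$, the triangle inequality finishes the proof. ∎

### 4.3. A matching construction

**Theorem 4.3.** *For every dimension tree and all $C_2,\dots,C_L\ge1$,*

$$K(\mathcal T)\ge\prod_{l=2}^L\gamma(C_l)-1.$$

*The bound already holds for $4\times\dots\times4$ tensors with rank $2$ on one root-to-leaf path and all other nodes untruncated.*

*Proof.* Take a longest path $t_1,\dots,t_L$ from the root, and write $V_{t_l}=E_l\otimes V_{t_{l+1}}$. Choose orthonormal vectors $e_0,\dots,e_3$ in each $E_l$. Put $\gamma_l=\gamma(C_l)$ and $\sigma_l=\sqrt{C_l^2-1}$.

Starting from an orthonormal basis $q_L,y_L,f_L,z_L$ of $V_{t_L}$, define orthonormal vectors in $V_{t_l}$ by

$$\begin{aligned}
q_l&=\cos\chi_l\;e_0\otimes q_{l+1}+\sin\chi_l\;e_2\otimes y_{l+1},&\qquad y_l&=e_1\otimes y_{l+1},\\
f_l&=\cos\psi_l\;e_0\otimes f_{l+1}+\sin\psi_l\;e_3\otimes z_{l+1},& z_l&=e_1\otimes z_{l+1}.
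\end{aligned}$$

The angles are chosen below. Let $a_2,b_2>0$ satisfy $a_2^2+b_2^2=1$ and $b_2=\gamma_2a_2$. For large $M_2$, set

$$\mathcal A=e_0\otimes(M_2q_2+a_2f_2)+b_2\,(e_1\otimes y_2+e_2\otimes z_2).$$

Deleting the terms with $f_2$ and $z_2$ leaves a tensor whose column space at $t_l$ lies in $\operatorname{span}(q_l,y_l)$. Thus $\delta\le1$. Also $\delta>0$, since $\mathcal A$ has rank $3$ at $t_2$.

We choose the projections and angles successively so that

$$G_{t_l}(\mathcal X_{l-1})=v_lv_l^\top+b_l^2(y_ly_l^\top+z_lz_l^\top),\qquad v_l=M_lq_l+a_lf_l,\qquad b_l=\gamma_la_l, \tag{4.1}$$

where $M_l\to\infty$ and $a_l^2+b_l^2\to\prod_{j=2}^{l-1}\gamma_j^2$ as $M_2\to\infty$. This holds for $l=2$.

Given (4.1), the best error at step $l$ is $b_l$. Rotate $v_l$ towards $f_l$ by the angle $\arcsin(\sigma_lb_l/\|v_l\|)$, and project onto the span of the resulting vector and $z_l$. The squared error is $b_l^2+\sigma_l^2b_l^2=C_l^2b_l^2$, as permitted.

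The projection sends $v_l$ to a vector $M_l'q_l+a_l'f_l$. The displacement has length $\sigma_lb_l$ and, if nonzero, its direction tends to $f_l$. Hence

$$a_l'=a_l+\sigma_lb_l+o(1)=\gamma_lb_l+o(1),\qquad (a_l')^2+b_l^2=\gamma_l^2(a_l^2+b_l^2)+o(1).$$

In particular, $a_l'\ge b_l$ for large $M_2$. If $C_l=1$, this holds with equality.

For $l<L$, the partial trace over $E_l$ gives

$$G_{t_{l+1}}(\mathcal X_l)=v_{l+1}v_{l+1}^\top+(M_l'\sin\chi_l)^2\,y_{l+1}y_{l+1}^\top+b_{l+1}^2\,z_{l+1}z_{l+1}^\top,$$

where

$$M_{l+1}=M_l'\cos\chi_l,\qquad a_{l+1}=a_l'\cos\psi_l,\qquad b_{l+1}^2=b_l^2+(a_l'\sin\psi_l)^2.$$

Since $a_l'\ge b_l$, some $\psi_l\in[0,\pi/2)$ gives $b_{l+1}=\gamma_{l+1}a_{l+1}$. Choosing $\sin\chi_l=b_{l+1}/M_l'$ completes the induction.

Finally, let $F$ project onto $\operatorname{span}(f_L,z_L)$. Then $\|F\mathcal A\|=1$, whereas

$$\|F\mathcal A^{\rm RTL}\|^2=(a_L')^2+b_L^2\longrightarrow\prod_{l=2}^L\gamma_l^2 .$$

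The triangle inequality gives the result. ∎

**Corollary 4.4.**

1. *If all $C_l=C>1$ and only the nodes of one longest root-to-leaf path are truncated, the worst-case factor lies between $\gamma^{L-1}-1$ and $\frac{C}{\gamma-1}(\gamma^{L-1}-1)$, where $\gamma=\gamma(C)$.*
2. *On a perfect binary tree with $C_l=\sqrt{|\mathcal T_l|}$, as in [10, Remark 4.5],*
$$d^{(1+\log_2d)/4}-1\le K(\mathcal T)\le12\,d^{(1+\log_2d)/4}.$$

*Proof.* The first claim combines Theorems 4.2 and 4.3. In the second, $\prod_lC_l=d^{(1+\log_2d)/4}$. Use $\gamma(C)\ge C$ for the lower bound. For the upper bound, use (3.2) and $\prod_l(1+1/C_l)\le e^{1+\sqrt2}<12$. ∎

## 5. Truncation with HOOI

The projections of Section 4 were chosen by an adversary. We now fix the solver and choose only the input.

### 5.1. The algorithm

Let $\mathcal T$ be binary. Each internal node $t$ has a *first child* $t'$ and a *second child* $t''$. Given the current tensor $\mathcal X$, set $S_{-1}=I$ and compute, for $j=0,\dots,k$,

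$$\begin{aligned}
P_j&=\text{a rank-}r_{t'}\text{ SVD projector of }(S_{j-1}\mathcal X)_{t'},\\
S_j&=\text{a rank-}r_{t''}\text{ SVD projector of }(P_j\mathcal X)_{t''}.
\end{aligned} \tag{5.1}$$

Sweep $0$ is the ST-HOSVD, and sweeps $1,\dots,k$ are HOOI sweeps. The norm $\|P_jS_j\mathcal X\|$ does not decrease at any half-sweep. For $k=\infty$, we let $(P_\infty,S_\infty)$ be any accumulation point of $(P_j,S_j)$.

The algorithm runs (5.1) with $\mathcal X=\mathcal X_l$ at every internal node of $\mathcal T_l$. It then applies all the projectors $P_kS_k$ to obtain $\mathcal X_{l+1}$. For $k=0$ this is [10, Algorithm 4.1] with exact SVDs. For $k\ge1$ it is that algorithm with $k$ HOOI sweeps appended to its line 5.

Let $K_k(\mathcal T)$ be the worst-case value of $\|\mathcal A-\mathcal A^{\rm RTL}\|/\delta$. Let $\lambda(t)$ count the steps to a first child on the path from the root to $t$, and let $\Lambda$ be the maximum of $\lambda(t)$ over the internal nodes.

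### 5.2. Error analysis

We begin with an inequality for two projectors.

**Lemma 5.1.** *Let $\frac14<\mu\le\frac13$ and $g=2\mu+\frac{\mu}{4\mu-1}$. For any projectors $P,Q$, there are a projector $R$ with the same rank as $P$ and a matrix $W\succeq0$ with $PWP=P$ such that*

$$N=PQ^\perp P+\mu(W-R)$$

*satisfies $N\preceq gQ^\perp$ and $N\preceq I$.*

*Proof.* Put $\kappa=\mu/(4\mu-1)$, so that $\kappa\ge1$ and $1/\mu+1/\kappa=4$. On one-dimensional blocks, take $R=W=P$. On a block (2.2), take $R=xx^\top$ and $W=yy^\top$ as follows.

**Case $s^2\le\frac12$.** Let $x=(c,s)^\top$ and $y=(1,-2sc)^\top$. Since $4s^2c^2-s^2\le c^2$,

$$N\preceq N'=\begin{pmatrix}(1+\mu)s^2&-3\mu sc\\-3\mu sc&\mu c^2\end{pmatrix}.$$

The matrix $gQ^\perp-N'$ has nonnegative diagonal and determinant $s^2c^2(4\kappa\mu-\kappa-\mu)=0$. The matrix $I-N'$ has positive diagonal. Its determinant decreases with $\mu$, and at $\mu=\frac13$ it equals $(6-14s^2+5s^4)/9>0$.

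**Case $s^2>\frac12$.** Let $x=(s,c)^\top$ and $y=b/s$. By the Cauchy–Schwarz inequality,

$$PQ^\perp P=\tfrac14(x+b)(x+b)^\top\preceq\mu xx^\top+\kappa bb^\top.$$

Thus $N\preceq(\kappa+\mu/s^2)Q^\perp\preceq gQ^\perp$. Moreover,

$$I-N=\begin{pmatrix}(1-\mu)c^2&\mu c(1+s^2)/s\\ \mu c(1+s^2)/s&1-\mu c^4/s^2\end{pmatrix}$$

has nonnegative diagonal. Its determinant is nonincreasing in $\mu$, and at $\mu=\frac13$ it equals $c^2(8s^2-3s^4-3)/(9s^2)\ge0$. ∎

**Lemma 5.2.** *Run (5.1) at $t$. Put $\mathcal Y=P_kS_k\mathcal X$, $\nu=\nu_t(\mathcal X)$, and $\nu''=\nu_{t''}(\mathcal X)$.*

1. *For all $0\le k\le\infty$, we have $\|\mathcal X-\mathcal Y\|^2\le2\nu$ and $\nu_{t''}(\mathcal Y)\le\nu''\le\nu$.*
2. *If $k\in\{0,\infty\}$, then $\nu_{t'}(\mathcal Y)\le\nu$.*
3. *If $1\le k<\infty$, then $\nu_{t'}(\mathcal Y)\le\frac53\nu$ and $\nu_{t'}(\mathcal Y)+\nu_{t''}(\mathcal Y)\le\frac{39}{17}\nu$.*

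*Proof.* For any projector $R$ on $V_{t'}$ of rank at most $r_{t'}$, the optimality of $S_0$ and $P_0$ gives

$$\|P_0S_0\mathcal X\|^2\ge\|Q_{t''}P_0\mathcal X\|^2\ge\|P_0\mathcal X\|^2-\nu''\ge\|R\mathcal X\|^2-\nu''. \tag{5.2}$$

Taking $R=Q_{t'}$ and using monotonicity and (3.1) yields $\|\mathcal X-\mathcal Y\|^2\le2\nu$.

For finite $k$, the projector $S_k$ commutes with $G_{t''}(P_k\mathcal X)$. Hence

$$G_{t''}(\mathcal Y)\preceq G_{t''}(P_k\mathcal X)\preceq G_{t''}(\mathcal X), \tag{5.3}$$

which bounds $\nu_{t''}(\mathcal Y)$. For $k=0$, we similarly have $G_{t'}(\mathcal Y)\preceq G_{t'}(P_0\mathcal X)\preceq G_{t'}(\mathcal X)$.

At an accumulation point, each projector is optimal given the other. For $S_\infty$ this follows by continuity. For $P_\infty$ it follows by passing to the limit in

$$\|RS_j\mathcal X\|\le\|P_{j+1}S_j\mathcal X\|\le\|P_\infty S_\infty\mathcal X\|.$$

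Thus the argument for (5.3) applies to both children. This proves the first two claims.

For the third, apply Lemma 5.1 with $P=P_k$ and $Q=Q_{t'}$. Put $G=G_{t'}(\mathcal X)$ and $\widetilde G=G_{t'}(S_{k-1}\mathcal X)$. Since $\widetilde G\preceq G$ and $\widetilde G$ commutes with $P$, monotonicity and (5.2) give

$$\operatorname{tr}(WG)\ge\operatorname{tr}(W\widetilde G)\ge\operatorname{tr}(P\widetilde G)=\|P_kS_{k-1}\mathcal X\|^2\ge\operatorname{tr}(RG)-\nu''.$$

Therefore

$$\nu_{t'}(\mathcal Y)\le\operatorname{tr}(PQ^\perp PG)\le\operatorname{tr}(NG)+\mu\nu''.$$

Split $G=G_{t'}(Q_{t''}\mathcal X)+G_{t'}(Q_{t''}^\perp\mathcal X)$. Use $N\preceq gQ^\perp$ on the first term and $N\preceq I$ on the second. By (3.1), $\|Q^\perp Q_{t''}\mathcal X\|^2\le\nu-\nu''$, so

$$\nu_{t'}(\mathcal Y)\le g(\nu-\nu'')+(1+\mu)\nu''.$$

For $\mu=\frac13$ we have $g=\frac53$, which gives the first inequality. For $\mu=\frac5{17}$ we have $g=\frac{115}{51}<2+\mu=\frac{39}{17}$, which gives the second. ∎

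**Theorem 5.3.** *Let $m_l$ be the number of internal nodes in $\mathcal T_l$. For $k\in\{0,\infty\}$,*

$$K_k(\mathcal T)\le\sum_{l=1}^{L-1}\sqrt{2m_l}\le\sqrt2\,(d-1).$$

*For $1\le k<\infty$,*

$$K_k(\mathcal T)\le\Big(\frac53\Big)^{\Lambda/2}\sum_{l=1}^{L-1}\sqrt{2m_l}\qquad\text{and}\qquad K_k(\mathcal T)\le\sqrt2\sum_{l=0}^{L-2}\Big(\frac{39}{17}\Big)^{l/2}.$$

*Proof.* The projectors of different nodes in a layer commute. By Lemma 5.2,

$$\|\mathcal X_l-\mathcal X_{l+1}\|^2\le2\sum_t\nu_t(\mathcal X_l),$$

where $t$ runs over the internal nodes of $\mathcal T_l$. By (2.1), projections on disjoint nodes do not increase a defect. Induction therefore gives $\nu_t(\mathcal X_l)\le\delta^2$ if $k\in\{0,\infty\}$. Otherwise it gives

$$\nu_t(\mathcal X_l)\le(5/3)^{\lambda(t)}\delta^2,\qquad\sum_t\nu_t(\mathcal X_l)\le(39/17)^{l-1}\delta^2.$$

Sum the errors of the layers and use $\sum_lm_l=d-1$. ∎

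*Remark 5.4.* The case $k=0$ is [10, Theorem 4.7]. The argument for $k=\infty$ applies to any Tucker projection in which each factor is optimal given the others. In particular, $C_2=\dots=C_L=1$ gives $K(\mathcal T)\le(L-1)\sqrt d$ on every tree.

### 5.3. A tensor on which the defect grows

The projector $P_k$ is computed from $S_{k-1}\mathcal X$ but applied to $S_k\mathcal X$. We arrange for a *payload* to be hidden by $S_0,\dots,S_{k-1}$ and revealed by $S_k$. The projector $P_k$ then meets it at about $45^\circ$, which moves a quarter of its squared norm into new directions. At the next node these directions act as decoys and hide a larger payload. A small power iteration serves as a clock that triggers this event exactly at sweep $k$.

**Theorem 5.5.** *Let $1\le k<\infty$ and $n\ge4$, and put*

$$\varepsilon=\frac1{3n},\qquad\beta=1+\frac{n-1}{4(n+1)(1+\varepsilon^2)^2}.$$

*Let $t_0$ be an internal child of the root, and put $w_t=\beta^{\lambda(t)-\lambda(t_0)}$. There are a tensor with all mode sizes $3n^2+6n+1$ and ranks at most $2n^2+6n+1$ for which $\delta>0$ and*

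$$\|\mathcal A-\mathcal A^{\rm RTL}\|^2\ge\frac{n-1}{n+1}\,\delta^2\sum_{t\subseteq t_0\text{ internal}}w_t.$$

We first describe the tensor. Put $J=n(n+4)$. Choose $0<\eta\le\varepsilon$ and $M$ such that $2n\eta^2\sum_tw_t\le1$ and $M^2\ge(n+1)\max_tw_t$, where $t$ runs over the internal nodes contained in $t_0$.

**Basis vectors.** Every node $t\subseteq t_0$ receives three mutually orthogonal subspaces of $V_t$ with orthonormal bases:

- $H_t$ has the basis $o_0,\dots,o_n$.
- $U_t$ has a basis of $n(n+1)$ *working vectors*.
- $Z_t$ has a basis of *decoys* $z_{ij}$, where $i,j\in\mathbb Z_n$.

At a leaf these are standard basis vectors, and the remaining standard basis vectors are called $\omega_1,\dots,\omega_J$. At an internal node they are defined from the vectors of its children:

$$o_i=o_i\otimes o_i,\qquad z_{ij}=\frac1{\sqrt n}\sum_{m\in\mathbb Z_n}z_{m0}\otimes z_{i,m+j},$$

and the working vectors are the $o_i\otimes o_j$ with $i\ne j$. With $Z_t^0=\operatorname{span}_i(z_{i0})$, we thus have

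$$H_t\oplus U_t=H_{t'}\otimes H_{t''},\qquad Z_t\subseteq Z_{t'}^0\otimes Z_{t''}. \tag{5.4}$$

Let $D_{t,j}=\sum_iz_{ij}z_{ij}^\top$. Its partial traces are

$$\operatorname{tr}_{t''}D_{t,j}=D_{t',0},\qquad\operatorname{tr}_{t'}D_{t,j}=\frac1n\sum_{m\in\mathbb Z_n}D_{t'',m}. \tag{5.5}$$

**Local terms.** Let $t\subseteq t_0$ be internal. For each $i\in\mathbb Z_n$, name three working vectors of $t'$ as $q^i,y^i,a^i$. Name $n+1$ working vectors of $t''$ as $h^i_1,\dots,h^i_{n-1},c^i_1,c^i_2$. All these vectors are distinct. Put $f^i=z_{i1}\in Z_{t'}$ and $p^i=(q^i+f^i)/\sqrt2$.

The index $i$ labels $n$ identical copies, and we usually omit it. Let $v_0$ be the unit vector along $\varepsilon^{2k-2}c_1+c_2$. Each copy consists of the following $n+4$ vectors of $V_t$.

| Name | Vector |
|---|---|
| payload | $\sqrt{n-1}\;q\otimes h_1$ |
| sacrifices | $\sqrt{1+\varepsilon}\;y\otimes h_j$, for $1\le j\le n-1$ |
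| blockers | $\sqrt{1+2\varepsilon}\;o_1\otimes c_j$, for $j=1,2$ |
| clock | $\eta\,(p\otimes c_1+\varepsilon\,a\otimes c_2)$ |
| starter | $\eta\varepsilon^2\,y\otimes v_0$ |

Multiply these $J$ vectors by $\sqrt{w_t}$ and call them $\Gamma_{t,\alpha}$, $1\le\alpha\le J$. The same numbering is used at every node.

**The tensor.** Set $\Omega_{t,\alpha}=M\omega_\alpha$ at a leaf. At an internal node, set

$$\Omega_{t,\alpha}=\Omega_{t',\alpha}\otimes o_0+o_0\otimes\Omega_{t'',\alpha}+\Gamma_{t,\alpha}. \tag{5.6}$$

Choose orthonormal *labels* $e_\alpha,e_i',e_i''$ in one mode outside $t_0$. Any further modes outside $t_0$ carry a fixed unit vector, which we omit. Define

$$\mathcal A=\sum_{\alpha=1}^J\Omega_{t_0,\alpha}\otimes e_\alpha+M\sum_{i=0}^no_i\otimes e_i'+\sqrt{n+1}\sum_{i\in\mathbb Z_n}z_{i0}\otimes e_i''. \tag{5.7}$$

We call the terms of the last two sums *anchors* and *seeds*. For $x\in V_t$, let $[x]\in V_{t_0}$ denote $x$ padded with $o_0$ at all other leaves. Then $\Omega_{t_0,\alpha}$ is the sum of $[M\omega_\alpha]$ over the leaves and $[\Gamma_{t,\alpha}]$ over the internal nodes.

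Let $O_t=\operatorname{span}_\alpha(\Omega_{t,\alpha})$. Since $\Gamma_{t,\alpha}\in V_{t'}\otimes U_{t''}$, induction with (5.4) shows that $O_t$ is orthogonal to $H_t\oplus U_t\oplus Z_t$. Moreover, the inner product of $\Omega_{t,\alpha}$ with $\omega_{\alpha'}\otimes o_0\otimes\dots\otimes o_0$ is $M$ if $\alpha=\alpha'$ and zero otherwise. Hence

$$\dim O_t=J,\qquad\sum_\alpha\Omega_{t,\alpha}\Omega_{t,\alpha}^\top\succeq M^2I\ \text{ on }O_t. \tag{5.8}$$

**The ranks.** For internal $t\subseteq t_0$, put

$$r_{t'}=J+(n+1)+2n,\qquad r_{t''}=J+(n+1)+n(n+1).$$

All other non-root nodes, including $t_0$, get rank $J+2n+1$. This is the number of labels, so the projections at these nodes never change the tensor.

**Lemma 5.6.** *For this tensor and these ranks, $\delta^2\le n(n+1)+1$.*

*Proof.* Obtain $\mathcal B$ from $\mathcal A$ by deleting the seeds and setting $\eta=0$. For fixed $\alpha$, the vectors $[\Gamma_{t,\alpha}]$ are pairwise orthogonal, because all factors in the table are orthogonal to $o_0$. Thus

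$$\|\mathcal A-\mathcal B\|^2\le n(n+1)+2n\eta^2\sum_tw_t\le n(n+1)+1.$$

Let $s$ be a child of an internal node $t\subseteq t_0$. We bound the column space of $\mathcal B_s$.

- The terms located inside $s$ contribute the $J$ vectors $\Omega_{s,\alpha}$, taken with $\eta=0$.
- The anchors and the terms of nodes disjoint from $s$ contribute vectors of $H_s$. By (5.4), so do the terms of strict ancestors of $t$.
- The terms of $t$ contribute $o_1$ and the $2n$ vectors $q^i,y^i$ if $s=t'$. They contribute vectors of $U_s$ if $s=t''$.

Hence $\mathcal B$ satisfies all rank bounds. ∎

Let $u_k$ be the unit vector along $p+\varepsilon a$. For a payload, define

$$\Gamma_{t,\alpha}^+=\sqrt{(n-1)w_t}\;\langle u_k,q\rangle\;u_k\otimes h_1.$$

For all other $\alpha$, let $\Gamma^+_{t,\alpha}=0$.

**Lemma 5.7.** *At every stage of the algorithm, the current tensor is given by (5.6) and (5.7), with $\Gamma_{s,\alpha}$ replaced by $\Gamma^+_{s,\alpha}$ at each node $s\subseteq t_0$ already processed.*

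*Proof.* Suppose that $\mathcal X$ has this form and that $t\subseteq t_0$ is about to be processed.

*Step 1: the Gram matrix at $t$.* The terms located inside $t$ sum to $\sum_\alpha[\Omega_{t,\alpha}]\otimes e_\alpha$. By (5.4), every other term has its column space at $t$ in $H_t\oplus U_t\oplus Z_t$. Every such term with a label $e_\alpha$ also has a factor outside $t$ that is orthogonal to $o_0$. Gram matrices add when row spaces are orthogonal, so

$$G_t(\mathcal X)=\sum_\alpha\Omega_{t,\alpha}\Omega_{t,\alpha}^\top+M^2\sum_{i=0}^no_io_i^\top+\Delta, \tag{5.9}$$

where $\Delta\succeq0$ has its range in $H_t\oplus U_t\oplus Z_t$.

The compression of $\Delta$ to $Z_t$ comes from the seeds and from each ancestor $s\subseteq t_0$ with $t\subseteq s'$. Such an ancestor contributes the $n$ terms

$$\frac{\sqrt{(n-1)w_s}}{2(1+\varepsilon^2)}\;[f^i\otimes h_1^i]\otimes e_\alpha ,$$

each with its own label. All contributions have orthogonal row spaces at $t$. Indeed, two with the same label belong to different ancestors, and on the second child of the higher one they carry $h_1^i$ and $o_0$, respectively.

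By (5.5), the compression is a nonnegative combination of the $D_{t,j}$. The weights of the contributing ancestors are $1,\beta,\dots,w_t/\beta$, so its trace is

$$n(n+1)\Big(1+(\beta-1)\sum_sw_s\Big)=n(n+1)w_t.$$

Its partial traces are therefore $(n+1)w_tI$ on $Z^0_{t'}$ and $(1+3\varepsilon)w_tI$ on $Z_{t''}$.

*Step 2: reduction to one copy.* For unit vectors $u\in\operatorname{span}(q,f,y,a)$ and $v\in\operatorname{span}(h_1,\dots,h_{n-1},c_1,c_2)$, let

$$\begin{aligned}
P[u]&=\text{the projector onto }O_{t'}\oplus H_{t'}\oplus Z^0_{t'}\oplus\operatorname{span}_i(u^i),\\
S[v]&=\text{the projector onto }O_{t''}\oplus H_{t''}\oplus Z_{t''}\oplus\operatorname{span}_i(v^i).
\end{aligned}$$

Their ranks are $r_{t'}$ and $r_{t''}$.

In either child, the three summands of (5.6) have their factors in mutually orthogonal subspaces that are invariant under these projectors. The same holds for the two spaces in (5.4). The corresponding cross terms therefore vanish in the partial traces of (5.9). Together with (5.8), this gives the following block forms.

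- For $S=I$ or $S=S[v]$, the matrix $G_{t'}(S\mathcal X)$ has a block $\succeq M^2I$ on $O_{t'}\oplus H_{t'}$, the block $(n+1)w_tI$ on $Z^0_{t'}$, and $n$ copies of a block $w_tE'$ on $\operatorname{span}(q,f,y,a)$.
- The matrix $G_{t''}(P[u]\mathcal X)$ has a block $\succeq M^2I$ on $O_{t''}\oplus H_{t''}$, the block $(1+3\varepsilon)w_tI$ on $Z_{t''}$, and $n$ copies of a block $w_tE''$ in $U_{t''}$.

Both matrices vanish elsewhere. The blocks $E'$ and $E''$ are sums of the Gram matrices of the vectors in the table, after projection in the other child. The blockers are omitted from $E'$, since their first factor lies in $H_{t'}$.

Suppose that the largest eigenvalue of $E'$ is simple, with eigenvector $u$, and that its other eigenvalues are below $n+1$. Then the SVD projector is unique and equals $P[u]$. The same holds for $E''$ and $S[v]$, with the threshold $1+3\varepsilon$.

*Step 3: the sweeps.* At sweep $0$,

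$$E'=(n-1)qq^\top+\eta^2(pp^\top+\varepsilon^2aa^\top)+\big((n-1)(1+\varepsilon)+\eta^2\varepsilon^4\big)yy^\top.$$

The eigenvalues on the orthogonal complement of $y$ are at most $n-1+\eta^2$, so $P_0=P[y]$. Then

$$E''=(1+\varepsilon)\sum_jh_jh_j^\top+(1+2\varepsilon)(c_1c_1^\top+c_2c_2^\top)+\eta^2\varepsilon^4v_0v_0^\top,$$

so $S_0=S[v_0]$.

Now let $1\le j\le k$. Suppose that $S_{j-1}=S[v_{j-1}]$, where $v_{j-1}=\xi_1c_1+\xi_2c_2$ is the unit vector along $\varepsilon^{2(k-j)}c_1+c_2$. This projector removes the payload and the sacrifices, so

$$E'=\eta^2xx^\top+\eta^2\varepsilon^4\langle v_{j-1},v_0\rangle^2yy^\top,\qquad x=\xi_1p+\varepsilon\xi_2a.$$

Since $\|x\|\ge\varepsilon$, we get $P_j=P[u_j]$, where $u_j=\zeta_1p+\zeta_2a$ is the unit vector along $\varepsilon^{2(k-j)-1}p+a$. For $j=k$ this agrees with the earlier definition of $u_k$. Next,

$$E''=\tfrac{n-1}2\zeta_1^2\,h_1h_1^\top+(1+2\varepsilon)(c_1c_1^\top+c_2c_2^\top)+\eta^2\tilde x\tilde x^\top,\qquad\tilde x=\zeta_1c_1+\varepsilon\zeta_2c_2.$$

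If $j<k$, then $\zeta_1\le\varepsilon$, and the eigenvalue of $h_1$ is below $1$. Hence $S_j=S[v_j]$, with $v_j$ along $\tilde x$, that is, along $\varepsilon^{2(k-j-1)}c_1+c_2$. This continues the induction.

If $j=k$, then $\zeta_1^2=1/(1+\varepsilon^2)$. Since $n\ge4$ and $\varepsilon\le\frac1{12}$,

$$\tfrac{n-1}2\zeta_1^2>\tfrac54\ge1+3\varepsilon>1+2\varepsilon+\eta^2.$$

Hence $S_k=S[h_1]$.

*Step 4: the update.* The projector $P[u_k]S[h_1]$ fixes $H_t\oplus U_t\oplus Z_t$ by (5.4). It also fixes the first two summands of (5.6), and it maps $\Gamma_{t,\alpha}$ to $\Gamma^+_{t,\alpha}$. Applying the projectors of a layer one after another therefore preserves the stated form. ∎

*Proof of Theorem 5.5.* By Lemma 5.7, every sacrifice is deleted. For each of the $n(n-1)$ sacrifice labels, the corresponding slice of $\mathcal A-\mathcal A^{\rm RTL}$ is the orthogonal sum $\sum_t[\Gamma_{t,\alpha}]$. Hence

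$$\|\mathcal A-\mathcal A^{\rm RTL}\|^2\ge n(n-1)(1+\varepsilon)\sum_tw_t.$$

In particular, $\delta>0$ by Theorem 5.3. Lemma 5.6 gives $\delta^2\le n(n+1)(1+\varepsilon)$, and the result follows. ∎

### 5.4. Dependence on the dimension tree

**Corollary 5.8.** *Let $1\le k<\infty$.*

1. *On every ordered binary tree,*
$$(5/4)^{(\Lambda-1)/2}\le K_k(\mathcal T)\le\sqrt2\,(d-1)\,(5/3)^{\Lambda/2}.$$
*Thus $K_k$ is polynomially bounded on a family of trees if and only if $\Lambda=O(\log d)$.*
2. *On the line tree whose second children are all leaves, $K_k=2^{\Theta(d)}$. For $d\ge3$, a factor of at least $0.6\cdot1.07^d$ occurs with mode size $73$ and ranks at most $57$.*
3. *On the perfect binary tree with $d\ge4$ leaves,*
$$\tfrac49\,d^{0.584}\le K_k(\mathcal T)\le3\,d^{0.599},$$
*whereas $K_0$ and $K_\infty$ are at most $(2+\sqrt2)\sqrt d$.*

*Proof.* The upper bounds follow from Theorem 5.3, using $\frac12\log_2\frac{39}{17}<0.599$.

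As $n\to\infty$ in Theorem 5.5, we have $\beta\to\frac54$ and $\frac{n-1}{n+1}\to1$. If $\Lambda\ge1$, choose $t_0$ to contain an internal node with $\lambda(t)=\Lambda$. This gives the first lower bound, which is trivial for $\Lambda=0$.

The line tree has $\Lambda=d-2$. For $n=4$ we have $\beta>1.07^2$, and the squared factor is at least $\frac35\beta^{d-3}$.

On the perfect tree, the deepest internal nodes in $t_0$ have total weight $(1+\beta)^{\log_2d-2}$. Letting $n\to\infty$ gives $K_k\ge\frac49d^{\log_2(3/2)}$, and $\log_2(3/2)>0.584$. ∎

*Remark 5.9.* The order of the two updates is ours to choose. If the child with more leaves is always updated last, then $\Lambda\le\log_2d$, and $K_k=O(d^{1.37})$ on every binary tree. On a perfect tree all fixed orders are equivalent, so none of them restores the bound $O(\sqrt d)$.

## 6. Conclusions

The accuracy of the individual Tucker projections does not by itself keep the error of an RTL truncation polynomial. For $C$-quasi-optimal projections, the base $1+C$ in the bound of [10] can be lowered to $\gamma(C)$ for tensor trains, and it cannot be lowered below $\gamma(C)$ on any tree. The polynomial bound of [10] extends to converged HOOI, but not to any fixed positive number of sweeps.

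These are worst-case results in exact arithmetic, and the examples have widely varying scales. They do not predict the behavior on typical data. The exact HOOI exponent on perfect binary trees remains open, as does the exact base on the line tree. We have also not treated HOOI initialized by the parallel HOSVD.

## References

[1] P. Cazeaux, M.-S. Dupuy, and R. Figueroa Justiniano, *Linear-scaling tensor train sketching*, arXiv:2603.11009, 2026.

[2] G. Ceruti, C. Lubich, and D. Sulz, *Rank-adaptive time integration of tree tensor networks*, SIAM J. Numer. Anal., 61 (2023), pp. 194–222.

[3] L. De Lathauwer, B. De Moor, and J. Vandewalle, *On the best rank-1 and rank-$(R_1,R_2,\dots,R_N)$ approximation of higher-order tensors*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 1324–1342.

[4] M. Fahrbach and M. Ghadiri, *A tight lower bound for the approximation guarantee of higher-order singular value decomposition*, arXiv:2508.06693, 2025.

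[5] L. Grasedyck, *Hierarchical singular value decomposition of tensors*, SIAM J. Matrix Anal. Appl., 31 (2010), pp. 2029–2054.

[6] W. Hackbusch, *New estimates for the recursive low-rank truncation of block-structured matrices*, Numer. Math., 132 (2016), pp. 303–328.

[7] W. Hackbusch, *Tensor Spaces and Numerical Tensor Calculus*, 2nd ed., Springer, 2019.

[8] W. Hackbusch and S. Kühn, *A new scheme for the tensor representation*, J. Fourier Anal. Appl., 15 (2009), pp. 706–722.

[9] P. R. Halmos, *Two subspaces*, Trans. Amer. Math. Soc., 144 (1969), pp. 381–389.

[10] B. Leys, K. Meerbergen, N. Vannieuwenhoven, and M. Vivet, *An efficient randomized hierarchical Tucker decomposition*, arXiv:2610.41554, 2026.

[11] N. Vannieuwenhoven, R. Vandebril, and K. Meerbergen, *A new truncation strategy for the higher-order singular value decomposition*, SIAM J. Sci. Comput., 34 (2012), pp. A1027–A1052.

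[12] Y. Xu, *On the convergence of higher-order orthogonal iteration*, Linear Multilinear Algebra, 66 (2018), pp. 2247–2265.
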